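# The exact estimation rate of the cross-validated weighted LASSO in wavelet-based functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet-based LASSO is tuned for prediction, but its output is interpreted as an estimate of the coefficient function. We determine when this is justified. The predictors are Gaussian curves or images whose wavelet coefficients have polynomially decaying variances and a well-conditioned correlation matrix with a localized inverse. The weights are the sample standard deviations raised to a power $\gamma$, and the penalty level is chosen by ordinary $K$-fold cross-validation. For every $\gamma>-1$ we find the worst-case $L^2$ rate of this estimator over Besov balls, up to constants (up to a logarithm on one boundary). Above an explicit smoothness threshold the rate is minimax. Below it a power of the sample size is lost, even in a range where a deterministic penalty is minimax for both prediction and estimation. At $\gamma=-1$, which is the standardized LASSO, the error can tend to infinity; we prove this for independent coefficients and sufficiently many folds. The main step shows that cross-validation automatically satisfies a balancing inequality of Lepski type.

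**Keywords:** functional data analysis, weighted LASSO, cross-validation, Besov space, minimax rate, inverse problem

## 1 Introduction

In the functional linear model

$$y_i=\int_{[0,1]^d}X_i(x)\eta(x)\,dx+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

the predictors $X_i$ are independent centered curves ($d=1$) or images ($d\ge2$), and the errors are independent $N(0,\sigma^2)$ variables, independent of the predictors. Predicting $y$ and estimating $\eta$ are different problems (Cai and Hall, 2006; Hall and Horowitz, 2007). Fine details of $\eta$ barely affect the response, so a fit can predict well and still be far from $\eta$.

Zhao, Ogden, and Reiss (2012) proposed fitting (1) by the LASSO in the wavelet domain. Zhao, Chen, and Ogden (2015) observed that the cross-validated fit predicts well but is very unstable as an estimate. In their simulations, weights computed from the predictors alone, such as the sample variances of the wavelet coefficients, largely removed the instability. They related this to the conflict between prediction and variable selection described by Meinshausen and Bühlmann (2006). Their error bound concerns a deterministic penalty and involves the smallest eigenvalue of the design. It leaves open whether the cross-validated estimator recovers $\eta$, at what rate, and which weights should be used.

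For linear methods much is known. Tuning by prediction error is order optimal for estimation under suitable conditions (Wahba and Wang, 1990; Li and Werner, 2020), and adaptive projection estimators are available for (1) (Comte and Johannes, 2012). Linear methods are suboptimal for spatially inhomogeneous functions, however. Optimal rates for such functions in inverse problems go back to Donoho (1995) and Abramovich and Silverman (1998). Rates for $\ell_1$ penalties in inverse problems are given by Hohage and Miller (2019), Agapiou and Wang (2024), and Rastogi et al. (2026). These results do not cover cross-validation. Chetverikov, Liao, and Chernozhukov (2021) obtain nearly optimal bounds for the cross-validated LASSO in well-conditioned sparse models. In (1), such bounds control the standardized coefficients, and converting them into bounds on $\eta$ costs a power of the number of wavelet coefficients.

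This article determines the rate of the cross-validated estimator itself, under the assumptions of Section 3. Suppose the wavelet coefficients of $X_i$ at level $j$ have standard deviation of order $2^{-aj}$, and the weights are $\hat\sigma_h^\gamma$ with $\gamma>-1$. Put $\rho=a(1+\gamma)$. First, we show that the worst-case squared error over a Besov ball with indices $(s,p)$ has order

$$n^{-\frac{2s}{2s+2a+d}}+n^{-\frac{2s'}{2s'+2a+\kappa}},\qquad s'=s-d\Big(\frac1p-\frac12\Big)_+>0,\qquad \kappa=\frac{2\rho d}{2\rho+d},\tag{2}$$

with a possible logarithmic factor when the two exponents coincide. The first term is unavoidable for any estimator. The second quantifies the effect of the weights and of tuning for prediction. To our knowledge, matching bounds of this kind have not been obtained for a cross-validated LASSO in an ill-posed problem.

Second, we identify a range in which the loss is caused by cross-validation alone: the LASSO path contains a fit that is minimax for both purposes, but cross-validation can select one that is worse for estimation by a power of $n$. Third, we show that the condition $\gamma>-1$ cannot be dropped. Although (2) improves as $\gamma$ decreases, the error can diverge at $\gamma=-1$.

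The proof cannot rest on the usual oracle inequality for cross-validation, because penalties whose prediction errors agree up to a constant can have very different estimation errors. We show instead that the selected fit is close to the less penalized fits, within their own stochastic error. This is the property that Lepski's (1990) method imposes by construction. We also show that errors at coarse levels do not spread to fine levels through the correlations of the design, using the conjugation idea of Combes and Thomas (1973).

Section 2 describes the estimator and Section 3 states the results. Section 4 treats Brownian bridge predictors, and Section 5 contains some discussion. Proofs are in the appendix.

## 2 Methods

### 2.1 Wavelets

Let $\{\psi_h\}$ be a periodic orthonormal wavelet basis on $[0,1]^d$. Each index $h$ has a level $j_h\ge0$ and a location $x_h$ on the grid of mesh $2^{-j_h}$. Each level and location carries between $1$ and $2^d$ indices, and distances are measured on the torus. The constant function is assigned to level $0$, or omitted if $\eta$ is taken to have mean zero.

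Write $z_{ih}=\langle X_i,\psi_h\rangle$ and $\beta_h=\langle\eta,\psi_h\rangle$. The estimator uses the $N$ coefficients with level at most $J_N$. For a sequence $v$, let $v_{(j)}$ be its restriction to level $j$. For $0<p\le\infty$, the Besov ball is

$$\mathcal B=\Big\{\eta:\ \|\beta_{(j)}\|_p\le M2^{-j(s+d/2-d/p)}\ \text{ for all }j\Big\}.$$

We put $\delta=d(1/p-1/2)_+$ and assume throughout that $s'=s-\delta>0$.

### 2.2 Wavelet-based weighted LASSO

For a subsample $I$ of size $m$, let $\hat\sigma_h^2=m^{-1}\sum_{i\in I}z_{ih}^2$ and

$$\hat\beta^I(\lambda)=\arg\min_{v\in\mathbb R^N}\ \frac1{2m}\sum_{i\in I}\Big(y_i-\sum_hz_{ih}v_h\Big)^2+\lambda\sum_h\frac{|v_h|}{w_h},\qquad w_h=\hat\sigma_h^\gamma.\tag{3}$$

The variance and standard deviation weights of Zhao, Chen, and Ogden (2015) correspond to $\gamma=2$ and $\gamma=1$. Constant weights correspond to $\gamma=0$. Standardizing the columns before applying the LASSO corresponds to $\gamma=-1$.

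### 2.3 Tuning parameter selection

Fix $K\ge2$ and split the sample into folds $I_1,\dots,I_K$ whose sizes differ by at most one. Let $\hat\lambda$ minimize

$$\mathrm{CV}(\lambda)=\sum_{k=1}^K\frac1{|I_k|}\sum_{i\in I_k}\Big(y_i-\sum_hz_{ih}\hat\beta_h^{I_k^c}(\lambda)\Big)^2$$

over a deterministic finite grid $\Lambda\subset(0,\infty)$. Let $\hat\eta_\lambda$ be the function whose wavelet coefficients are the full-sample solution of (3). The estimator is $\hat\eta=\hat\eta_{\hat\lambda}$. It does not use $s$, $p$, $M$ or $\sigma$.

## 3 Asymptotic properties

We make the following assumptions.

**(a1)** The $X_i$ are independent copies of a centered Gaussian process. The standard deviation of $z_{ih}$ satisfies $\sigma_h\asymp2^{-aj_h}$ with $a>d/2$. The infinite correlation matrix $\Sigma$ of the coefficients is bounded and boundedly invertible on $\ell_2$.

**(a2)** For some $\nu>0$, the matrix $\Omega=\Sigma^{-1}$ satisfies

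$$|\Omega_{gh}|\le C\,2^{-(d/2+\nu)|j_g-j_h|}\big(1+2^{\min(j_g,j_h)}|x_g-x_h|\big)^{-2d-\nu}.$$

**(a3)** For some fixed $\omega\ge1$, we have $n\le N\le Cn^\omega$ and $|\Lambda|\le Cn^\omega$. Consecutive grid points have ratio at most $2$, with $\min\Lambda\le n^{-1/2-\rho/d}$ and $\max\Lambda\ge1$.

The condition $a>d/2$ says that $X_i$ is square integrable. Assumption (a2) is an almost-diagonality condition in the sense of Frazier and Jawerth (1990). Its constant is arbitrary, so the correlations need not be small and no irrepresentable condition is imposed.

### 3.1 The rate of the cross-validated estimator

With $\rho$ and $\kappa$ as in (2), define

$$\alpha_0=\frac{2s}{2s+2a+d},\qquad\alpha_1=\frac{2s'}{2s'+2a+\kappa},\qquad s^*=\delta\Big(1+\frac{2a}d\Big)\Big(1+\frac{2\rho}d\Big).$$

The difference $\alpha_1-\alpha_0$ has the sign of $s(d-\kappa)-\delta(2a+d)$, which is the sign of $s-s^*$.

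**Theorem 1.** *Assume (a1)–(a3) and $\gamma>-1$, and let $\alpha=\min(\alpha_0,\alpha_1)$. If $s\ne s^*$, there are constants $c,C>0$ such that*

$$\sup_{\eta\in\mathcal B}P\big(\|\hat\eta-\eta\|_{L^2}^2>Cn^{-\alpha}\big)\to0,\qquad\liminf_n\ \sup_{\eta\in\mathcal B}P\big(\|\hat\eta-\eta\|_{L^2}^2\ge cn^{-\alpha}\big)\ge\frac14.$$

*If $s=s^*$, the same holds with $Cn^{-\alpha}\log n$ in the upper bound. Every estimator satisfies the lower bound with $\alpha$ replaced by $\min\{\alpha_0,s'/(s'+a)\}$.*

Thus $\hat\eta$ is minimax, without a logarithmic factor, on every ball with $s>s^*$. This includes all balls with $p\ge2$. Moreover,

$$\frac{s'}{s'+a}-\alpha_1<\frac{\kappa}{2a}<1+\gamma,$$

so on every ball the rate of $\hat\eta$ is within a factor $n^{1+\gamma}$ of the minimax rate.

### 3.2 The conflict between prediction and estimation

The prediction error of $\tilde\eta$ is $E\langle X,\tilde\eta-\eta\rangle^2$, where the expectation is over a new predictor $X$. Let

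$$s^\circ=\delta\Big(1+\frac{2a}d+\frac{2\rho}d\Big).$$

When $p<2$ we have $s^\circ<s^*$.

**Theorem 2.** *Assume (a1)–(a3), $\gamma>-1$ and $s>s^\circ$. Let $\lambda_0\asymp n^{-1/2-\rho/(2s+2a+d)}$. With probability tending to one, uniformly over $\mathcal B$,*

$$\|\hat\eta_{\lambda_0}-\eta\|_{L^2}^2\le Cn^{-\alpha_0},$$

*and both $\hat\eta_{\lambda_0}$ and $\hat\eta$ have prediction error at most $Cn^{-(2s+2a)/(2s+2a+d)}$. This is the minimax rate for prediction.*

For $s^\circ<s<s^*$, a single penalty is therefore minimax for both purposes. Cross-validation is minimax for prediction in this range, but by Theorem 1 it loses a factor $n^{\alpha_0-\alpha_1}$ in estimation.

### 3.3 The standardized LASSO

**Theorem 3.** *Let $\gamma=-1$. Assume (a1) with $\Sigma=I$, and (a3) with $N\asymp n^\omega$ and with the largest ratio of consecutive grid points tending to one. If $K>\omega(2s+2a+d)/d$, there are $\eta_n\in\mathcal B$ such that, with probability tending to one,*

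$$\|\hat\eta-\eta_n\|_{L^2}^2\ \ge\ c\,N^{2a/d}\,\frac{\log n}n\ \to\ \infty.$$

The lower bound grows with $N$: for these slopes, using more wavelet levels forces a larger error.

## 4 An example: Brownian bridge predictors

Let $d=1$ and let $X_i$ be a Brownian bridge, as in the simulations of Zhao, Chen, and Ogden (2015). Take $\eta$ to have mean zero, and use periodized compactly supported wavelets of class $C^{1+\nu}$ for some $\nu\in(0,1)$.

For mean-zero $f$, the variance of $\langle X_i,f\rangle$ is the squared periodic $\dot H^{-1}$ norm of $f$. The wavelet characterization of Sobolev spaces (Meyer, 1992) states that $\|\sum v_h\psi_h\|_{\dot H^{\pm1}}^2\asymp\sum4^{\pm j_h}v_h^2$. This gives (a1) with $a=1$.

The systems $\{\psi_h/\sigma_h\}$ and $\{\sigma_h\psi_h\}$ are dual Riesz bases of $\dot H^{-1}$ and $\dot H^1$. Hence $\Omega_{gh}=\sigma_g\sigma_h\langle\psi_g',\psi_h'\rangle$, which vanishes for disjoint supports. Suppose $j_g\ge j_h$. Then $\int\psi_g'=0$ and $\|\psi_g'\|_{L^1}\le C2^{j_g/2}$, while $\psi_h'$ varies by at most $C2^{3j_h/2-\nu(j_g-j_h)}$ on the support of $\psi_g$. This gives (a2).

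Table 1 lists the resulting thresholds for $p=1$.

*Table 1: Thresholds for Brownian bridge predictors and $p=1$.*

| $\gamma$ | $\kappa$ | $s^\circ$ | $s^*$ |
|---|---|---|---|
| $2$ | $6/7$ | 4.5 | 10.5 |
| $1$ | $4/5$ | 3.5 | 7.5 |
| $0$ | $2/3$ | 2.5 | 4.5 |
| $-0.9$ | $1/6$ | 1.6 | 1.8 |

## 5 Discussion

On the standardized scale, (3) applies a threshold of order $\lambda2^{\rho j}$ at level $j$. When $\rho=0$, false selections can occur at the finest level, where they cost little in prediction and a great deal in estimation. Any $\rho>0$ suppresses them at fine levels.

Heavier weights have a price. An isolated fine-scale feature can then be recovered only by lowering $\lambda$ enough to admit many noisy coarse coefficients, and cross-validation may reject that trade. This produces the second term in (2).

The results also give a quantitative form to the suggestion of Zhao, Chen, and Ogden (2015) that weighting and screening act alike. As $\gamma\to\infty$ we have $\kappa\to d$, and the exponent in (2) tends to $2s'/(2s'+2a+d)$, the usual exponent for keeping all coefficients up to an optimally chosen level. As $\gamma\downarrow-1$ it tends to the minimax exponent. Our constants deteriorate in this second limit, so the theorems do not prescribe a value of $\gamma$ for a given sample size.

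We have not determined whether the logarithm at $s=s^*$ is needed. Non-Gaussian predictors and a version of Theorem 3 for correlated coefficients also remain open.

## Appendix A Proof of Theorems

Constants may depend on the fixed parameters, but not on $n$, $N$, $\lambda$ or $\eta\in\mathcal B$. Statements are for all sufficiently large $n$. An unmarked norm is the $\ell_2$ norm, and $v_{\le j}$ is the restriction of $v$ to levels at most $j$.

### A.1 Preliminaries

Put $\theta_h=\sigma_h\beta_h$ and $b=s'+a>d/2$. For $\eta\in\mathcal B$,

$$\|\theta_{(j)}\|\le C2^{-bj}.\tag{A.1}$$

Truncating $\eta$ at level $J_N$ changes the law of the data by Kullback–Leibler divergence at most $CnN^{-2b/d}\to0$. The omitted part contributes $O(n^{-2s'/d})=o(n^{-\alpha_1})$ to the squared $L^2$ error and $o(1/n)$ to the prediction error. We may therefore assume that $\theta_h=0$ for $j_h>J_N$.

Consider any of the $K+1$ samples used for fitting, of size $m\asymp n$. Let $U=(z_{ih}/\sigma_h)$ be its standardized $m\times N$ design, and put

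$$\hat\Sigma=U^TU/m,\quad\zeta=U^T\epsilon/m,\quad\hat\theta_h=\sigma_h\hat\beta_h,\quad\Delta=\hat\theta-\theta,\quad t_h=\frac{\lambda}{\sigma_h\hat\sigma_h^\gamma}.$$

Extend $\Delta$ by zero above level $J_N$. The optimality conditions for (3) are

$$(\hat\Sigma\Delta)_g=\zeta_g-t_g\pi_g,\qquad|\pi_g|\le1,\qquad\pi_g\hat\theta_g=|\hat\theta_g|\qquad(j_g\le J_N).\tag{A.2}$$

Given the other columns, each weighted column $(w_hz_{ih})_i$ lies in a fixed affine hyperplane with probability zero. The weighted columns are thus almost surely in general position. By Tibshirani (2013), the solution is then unique for every response and every $\lambda>0$, and its support $T$ has at most $m$ elements.

For the fit omitting fold $k$, write $R_k=\Delta_k^T\Sigma\Delta_k$. Let $\mu=\sqrt{\log n/n}$ and, when $\rho>0$, fix $q>2+(2a+d)/\rho$. With probability tending to one, uniformly in $\eta$, the following hold for all $K+1$ samples.

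**(E1)** $\max_{g,h}|\hat\Sigma_{gh}-\Sigma_{gh}|\le C\mu$ and $\|\zeta\|_\infty\le C_1\mu$.

**(E2)** $\|(\hat\Sigma\Delta)_A\|\le C\log n\,\|\Delta\|$ for all $\lambda$ and all index sets $A$ with $|A|\le n$.

**(E3)** For all $j\le J_N$,

$$\sqrt n\,\|\zeta_{\le j}\|_q\le C\big(2^{dj/q}+\sqrt{\log n}\big),\qquad\sqrt n\,\|\zeta_{\le j}\|\ge c2^{dj/2}-C\sqrt{\log n}.$$

**(E4)** For all $\lambda\in\Lambda$, with $D_k=\Delta_k(\hat\lambda)-\Delta_k(\lambda)$,

$$\sum_k\{R_k(\hat\lambda)-R_k(\lambda)\}\le C\mu\sum_k\|D_k\|\big(1+\|\Delta_k(\hat\lambda)\|+\|\Delta_k(\lambda)\|\big).$$

These follow from standard concentration inequalities (Vershynin, 2018). Bernstein's inequality and a union bound give (E1).

For (E2), there are at most $N^n$ subspaces spanned by $\theta$ and $n$ coordinate vectors. The tail bound for the norm of a Gaussian matrix gives $v^T\hat\Sigma v\le C\log n\,\|v\|^2$ on all of them. Each $\Delta$ lies in such a subspace, so Cauchy–Schwarz gives (E2).

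Given $\epsilon$, the vector $\zeta$ is Gaussian with covariance $\|\epsilon\|^2\Sigma/m^2$, and $\|\epsilon\|^2\asymp n$ with high probability. Gaussian concentration for the two norms gives (E3).

Finally, condition on the training sample of fold $k$ and take two grid points with errors $\Delta$ and $\Delta'$. The difference of their validation errors is the average of

$$\{U_i^T(\Delta-\Delta')\}\{U_i^T(\Delta+\Delta')-2\epsilon_i\}$$

over the standardized validation rows $U_i$. These are independent products of centered Gaussian variables, with mean $R_k-R_k'$. Bernstein's inequality, a union bound over pairs in $\Lambda$, and $\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(\lambda)$ give (E4).

From now on we work on this event. Since $R_k\asymp\|\Delta_k\|^2$, (E4) and Young's inequality imply, for each fixed $\varepsilon>0$,

$$\sum_kR_k(\hat\lambda)\le(1+\varepsilon)\min_{\lambda\in\Lambda}\sum_kR_k(\lambda)+C_\varepsilon\mu^2.\tag{A.3}$$

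Until the proof of Theorem 3, let $\rho>0$. Define $\tau_j$ and the real number $J=J(\lambda)$ by

$$\tau_j=\lambda2^{\rho j}=n^{-1/2}2^{\rho(j-J)}.$$

By (E1), $t_g\asymp\tau_{j_g}$. Define the deterministic quantities

$$B_j(\lambda)=\sum_{j_g=j}\min(\theta_g^2,\tau_j^2),\qquad B_{>j}=\sum_{i>j}B_i,\qquad B=\sum_iB_i,\qquad V(\lambda)=\frac{2^{dJ}+\log^qn}n.$$

Each $B_j$ is nondecreasing in $\lambda$, and $V$ is decreasing.

Let $\bar\xi_g=|\zeta_g|+n^{-1/2}$. For $\varepsilon>0$ and $0\le i\le J_N$, (E3) gives

$$Q_i:=\sum_{j_g\le i}\bar\xi_g^2\,1\{\bar\xi_g>\varepsilon\tau_i\}\le\frac{C_\varepsilon}n\big(2^{di}+\log^{q/2}n\big)\min\{1,2^{-(q-2)\rho(i-J)}\}.$$

By the choice of $q$, and since $J_N=O(\log n)$,

$$\sum_iQ_i\le C_\varepsilon V,\qquad\sum_i4^{ai}Q_i\le C_\varepsilon4^{aJ}V.\tag{A.4}$$

Also $\|t_{\le j}\|\le C2^{dj/2}\tau_j$. Hence (A.2) and (E3) give an integer constant $L_1$ such that

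$$\|(\hat\Sigma\Delta)_{\le j}\|\ge c2^{dj/2}n^{-1/2}-C\mu\qquad\text{for }0\le j\le\min(J-L_1,J_N).\tag{A.5}$$

### A.2 The fit at a given penalty

Put $F=\Sigma\Delta$, and let $e=(\hat\Sigma-\Sigma)\Delta$ on levels at most $J_N$. Call a fit *regular* if $\|e\|_\infty\le n^{-1/2}/\log n$. For a regular fit, (A.2) becomes

$$F_g=\xi_g-t_g\pi_g,\qquad\xi=\zeta-e,\qquad|\xi_g|\le\bar\xi_g.\tag{A.6}$$

Define

$$r_g=\min(|\theta_g|,t_g)+\bar\xi_g1\{\bar\xi_g>t_g/2\},$$

with $r_g=0$ above level $J_N$. For a sufficiently small fixed $\varepsilon$ in the definition of $Q_i$, we have $\|r_{(i)}\|^2\le C(B_i+Q_i)$.

If $|\theta_g|>t_g$ or $\bar\xi_g>t_g/2$, then $|F_g|\le t_g+\bar\xi_g\le3r_g$. Otherwise $\hat\theta_gF_g\le0$, and so $\Delta_gF_g\le|\theta_gF_g|=r_g|F_g|$. Thus, for all $g$,

$$\Delta_gF_g\le3r_g(|\Delta_g|+|F_g|).\tag{A.7}$$

For $g\in T$ we have $t_g\le|F_g|+\bar\xi_g$, and for $g\notin T$ we have $|\theta_g|=|\Delta_g|$. Therefore

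$$t_g\le2|F_g|+2\bar\xi_g1\{\bar\xi_g>t_g/2\}\qquad(g\in T),\tag{A.8}$$

$$\min(|\theta_g|,t_g)\le|\Delta_g|+2|F_g|+2\bar\xi_g1\{\bar\xi_g>t_g/2\}\qquad(j_g\le J_N).\tag{A.9}$$

**Lemma 1.** *For a regular fit, $\|\Delta\|^2\le C\|r\|^2\le C(B+V)$. If also $V\le n^{-1/2}$, then*

$$B+V\le C(\|\Delta\|^2+n^{-1}\log^qn).$$

*Proof.* Sum (A.7) over $g$ and use (a1) and (A.4). This proves the first claim. Squaring and summing (A.9) gives $B\le C(\|\Delta\|^2+V)$.

If $V\le n^{-1/2}$, then $J\le J_N$. If $J\ge L_1$, apply (A.5) with $j=\lfloor J\rfloor-L_1$. By regularity $\|e_{\le j}\|=o(2^{dj/2}n^{-1/2})$, so $2^{dJ}/n\le C(\|F\|^2+\mu^2)$. This bound is immediate if $J<L_1$. □

**Lemma 2.** *Fix $\chi\in(0,1/2)$. If either $\|\Delta\|^2\le n^{-1/2-\chi}$ or $B+V\le n^{-1/2-\chi}$, then the fit is regular and $V\le n^{-1/2}$.*

*Proof.* We first show that the fit is regular whenever

$$\max(\|\Delta\|^2,V)\le n^{-1/2-\chi/2}.\tag{A.10}$$

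If $g\in T$ and $t_g\ge2C_1\mu$, then $|(\hat\Sigma\Delta)_g|\ge C_1\mu$. By (E2), there are at most $Cn\log n\,\|\Delta\|^2$ such indices. At most $C2^{dJ}(\log n)^{d/(2\rho)}$ indices have $t_g<2C_1\mu$. Hence $|T|\le\sqrt n$.

Choose $j_*$ with $2^{dj_*}\asymp\sqrt n$. By Cauchy–Schwarz and (A.1),

$$\|\Delta\|_1\le Cn^{1/4}\|\Delta\|+C\sum_{j>j_*}2^{-(b-d/2)j}\le n^{-c}.$$

By (E1), $\|e\|_\infty\le C\mu n^{-c}$, so the fit is regular.

Now suppose $\|\Delta\|^2\le n^{-1/2-\chi}$, and let $j=\min(\lfloor J\rfloor-L_1,j_*)$. By (A.5) and (E2), or trivially if $j<0$, we have $2^{dj}\le Cn^{1/2-\chi}\log^2n$. Thus $j<j_*$, so the same bound holds for $2^{dJ}$, and (A.10) follows.

Suppose instead that $B+V\le n^{-1/2-\chi}$. Replace $(\theta,\epsilon)$ by $(u\theta,u\epsilon)$ for $u\in[0,1]$. By uniqueness, the resulting error $\Delta_u$ is continuous in $u$, and $\Delta_0=0$. The implication from (A.10) to regularity and the inequality (A.7) remain valid, with the same $r$. Hence $\|\Delta_u\|^2\le n^{-1/2-\chi/2}$ implies the stronger bound $\|\Delta_u\|^2\le Cn^{-1/2-\chi}$. By continuity, (A.10) holds at $u=1$. □

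The next lemma bounds the error at one level without involving the bias at much coarser levels.

**Lemma 3.** *There is an integer $L\ge1$ such that every regular fit satisfies*

$$\|\Delta_{(j)}\|^2\le C\Big(B_{>j-L}+\sum_{i\ge j-L}Q_i\Big)\qquad(0\le j\le J_N).\tag{A.11}$$

*Consequently, for a regular full-sample fit,*

$$\|\hat\eta_\lambda-\eta\|_{L^2}^2\le C\sum_j4^{aj}B_j(\lambda)+C4^{aJ}V(\lambda).\tag{A.12}$$

*Proof.* For $j<L$, (A.11) follows from $\|\Delta\|\le C\|r\|$. Let $j\ge L$ and put $l=j-L$. Let $\mathcal C$ be the indices of level at most $l$, and let $\mathcal F$ be all the others, including those above level $J_N$.

By (A.6), we can write $F_{\mathcal C}=F'+F''$, where $F_g''=\xi_g1\{\bar\xi_g>\varepsilon\tau_l\}$. Then $\|F'\|_\infty\le C\tau_l$ and $\|F''\|^2\le Q_l$. Since $\Delta=\Omega F$,

$$\Delta_{\mathcal F}=\Omega_{\mathcal{FF}}F_{\mathcal F}+v'+v'',\qquad v'=\Omega_{\mathcal{FC}}F',\quad v''=\Omega_{\mathcal{FC}}F''.\tag{A.13}$$

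By (a1), $\|v''\|^2\le CQ_l$. By (a2), $|v_g'|\le C\tau_l2^{-(d/2+\nu)(j_g-l)}$.

Fix $h$ at level $j$. Let $\Phi$ be the diagonal operator on $\ell_2(\mathcal F)$ with entries

$$\varphi_{hg}=(1+\varepsilon_12^l|x_g-x_h|)^{-d},\qquad0<\varepsilon_1\le1.$$

For $g,g'\in\mathcal F$, the triangle inequality gives

$$|\varphi_{hg}/\varphi_{hg'}-1|\le\varepsilon_1\big(1+2^{\min(j_g,j_{g'})}|x_g-x_{g'}|\big)^d.$$

Put $A=\Phi\Omega_{\mathcal{FF}}\Phi^{-1}$. The entries of $A-\Omega_{\mathcal{FF}}$ are at most $\varepsilon_1$ times the bound in (a2), with the last exponent changed to $-d-\nu$. At level $i$, the sum over $g'$ of that last factor is at most $C2^{d(i-j_g)_+}$. Schur's test with the sequence $2^{-dj_g/2}$ therefore gives $\|A-\Omega_{\mathcal{FF}}\|_{\rm op}\le C\varepsilon_1$. Fix $\varepsilon_1$ so small that $\langle f,Af\rangle\ge c\|f\|^2$ for all $f$. This choice does not depend on $L$.

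Let $v=v'+v''$ and restrict all sequences to $\mathcal F$. Equation (A.13) reads $\Phi\Delta=A\Phi F+\Phi v$. Together with (A.7), this gives

$$c\|\Phi F\|^2\le3\|\Phi r\|(\|\Phi\Delta\|+\|\Phi F\|)+\|\Phi F\|\|\Phi v\|,\qquad\|\Phi\Delta\|\le C\|\Phi F\|+\|\Phi v\|.$$

Hence $\|\Phi F\|+\|\Phi\Delta\|\le C(\|\Phi r\|+\|\Phi v\|)$. Since $\sum_{j_g=i}\varphi_{hg}^2\le C2^{d(i-l)}$, the bound on $v'$ gives $\|\Phi v'\|\le C\tau_l$. As $\varphi_{hh}=1$,

$$|F_h|+|\Delta_h|\le C_2(\tau_l+H_h),\qquad H_h=\|\Phi r\|+\|\Phi v''\|,\tag{A.14}$$

where $C_2$ does not depend on $L$. Since $\tau_l=2^{-\rho L}\tau_j$, we can choose $L$ so that $C_2\tau_l\le t_h/4$.

We claim that $|\Delta_h|\le CH_h$. There are three cases.

1. If $|\theta_h|>t_h$ or $\bar\xi_h>t_h/2$, then $t_h\le2r_h\le2H_h$, and (A.14) gives the claim.
2. If neither holds and $h\in T$, then $|F_h|\ge t_h/2$. By (A.14), $t_h\le4C_2H_h$, and the claim follows as before.
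3. In the remaining case, $|\Delta_h|=|\theta_h|=r_h\le H_h$.

For every $g$, $\sum_{j_h=j}\varphi_{hg}^2\le C2^{dL}$. Summing over $h$ gives $\|\Delta_{(j)}\|^2\le C(\|r_{\mathcal F}\|^2+\|v''\|^2)$, which proves (A.11). Multiplying by $4^{aj}$, summing over $j$ and using (A.4) proves (A.12). □

### A.3 The balancing property of cross-validation

**Lemma 4.** *Fix $\chi\in(0,1/2)$. Let $\lambda_0\in\Lambda$ satisfy $B(\lambda_0)+V(\lambda_0)\le n^{-1/2-\chi}$. Then*

$$B(\hat\lambda)+V(\hat\lambda)\le C\{B(\lambda_0)+V(\lambda_0)\},\tag{A.15}$$

*and the full-sample fit at $\hat\lambda$ is regular. If in addition $B(\lambda_0)\le C_0V(\lambda_0)$, then, with constants also depending on $C_0$,*

$$\sum_k\|\hat\theta_k(\hat\lambda)-\hat\theta_k(\lambda)\|^2\le CV(\lambda)\qquad(\lambda\in\Lambda,\ \lambda_0\le\lambda\le\hat\lambda),\tag{A.16}$$

$$B_j(\hat\lambda)\le C\{B_{>j-L}(\lambda)+V(\lambda)\}\qquad(\lambda\in\Lambda,\ \lambda\ge\lambda_0,\ j\ge0).\tag{A.17}$$

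*Proof.* By Lemmas 1 and 2, the fold fits at $\lambda_0$ have squared errors at most $C\{B(\lambda_0)+V(\lambda_0)\}$. By (A.3), so do the fold fits at $\hat\lambda$. Lemma 2, with $\chi/2$ in place of $\chi$, shows that the latter are regular, and Lemma 1 gives (A.15). Lemma 2 then shows that the full-sample fit is regular too.

To prove (A.16), let $G=\Lambda\cap[\lambda_0,\hat\lambda]$, which we may assume is nonempty. For $\lambda\in G$, monotonicity and (A.15) give $B(\lambda)+V(\lambda)\le CV(\lambda_0)$. All fits on $G$ are therefore regular, with squared errors at most $CV(\lambda_0)$. Let $E(\lambda)$ be the left side of (A.16), and put

$$S(\lambda)=\sum_k\sum_{g\in T_k(\lambda)}t_{k,g}(\lambda)^2,\qquad W=\max_{\lambda\in G}\frac{E(\lambda)}{V(\lambda)}.$$

*Step 1: bounding $E$ by $S$.* Fix a fold and $\lambda\in G$, and put $D=\hat\theta(\hat\lambda)-\hat\theta(\lambda)$. Quantities without an argument are evaluated at $\lambda$. Comparing the objectives (3) at the two penalties shows that the weighted $\ell_1$ norm of the solution is nonincreasing in the penalty. Thus

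$$\sum_gt_g\pi_gD_g\le\sum_gt_g|\hat\theta_g(\hat\lambda)|-\sum_gt_g|\hat\theta_g(\lambda)|\le0.$$

By (A.6),

$$R(\hat\lambda)-R(\lambda)=D^T\Sigma D+2\langle F,D\rangle\ge c\|D\|^2-2\|\bar\xi_{T(\lambda)\cup T(\hat\lambda)}\|\,\|D\|.$$

Summing over folds and using (E4) and Cauchy–Schwarz yields

$$E(\lambda)\le C\sum_k\big(\|(\bar\xi_k)_{T_k(\lambda)}\|^2+\|(\bar\xi_k)_{T_k(\hat\lambda)}\|^2\big)+C\mu^2.$$

Split each support according to whether $\bar\xi_g\le\varepsilon t_g$ at the corresponding penalty. By (A.4) and $V(\hat\lambda)\le V(\lambda)$, for every fixed $\varepsilon>0$,

$$E(\lambda)\le C\varepsilon^2\{S(\lambda)+S(\hat\lambda)\}+C_\varepsilon V(\lambda),\tag{A.18}$$

where $C$ does not depend on $\varepsilon$.

*Step 2: bounding $S$ by $E$.* We show that

$$S(\lambda)\le C(W+1)V(\lambda)\qquad(\lambda\in G).\tag{A.19}$$

If $\lambda<4\lambda_0$, then (A.8) gives $S(\lambda)\le CV(\lambda_0)\le CV(\lambda)$.

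Otherwise choose $\lambda'\in G\cap[\lambda/4,\lambda/2]$. For $g\in T(\lambda)$, subtracting the two equations (A.6) cancels $\zeta_g$ and gives

$$|F_g(\lambda)-F_g(\lambda')|\ge t_g/2-2n^{-1/2}.$$

This is at least $t_g/4$ unless $t_g<8n^{-1/2}$. There are at most $C2^{dJ}$ such exceptions, and they contribute at most $CV(\lambda)$ to $S(\lambda)$. Consequently

$$S(\lambda)\le C\{E(\lambda)+E(\lambda')+V(\lambda)\}.$$

Since $V(\lambda')\le CV(\lambda)$, (A.19) follows.

Combining (A.18) and (A.19) gives $W\le C\varepsilon^2(W+1)+C_\varepsilon$. Taking $\varepsilon$ small proves $W\le C$, which is (A.16).

*Step 3: the bias at one level.* For $\lambda\ge\hat\lambda$, (A.17) follows from monotonicity. Let $\lambda\in G$ and fix a fold. If $|\theta_g|\le t_g$, then $|\theta_g|\le r_g$. Otherwise $|F_g|\le3r_g$, and we apply (A.9) at $\hat\lambda$. In both cases,

$$\min\{|\theta_g|,t_g(\hat\lambda)\}\le|D_g|+2|(\Sigma D)_g|+|\Delta_g|+8r_g.$$

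Square and sum over level $j$. Then (A.16), (A.11) and (A.4) give (A.17). □

### Proof of Theorem 1

*Upper bound.* If $p>2$, the ball is contained in a ball with the same $s$ and with $p=2$. So assume $p\le2$, in which case $\|\theta_{(j)}\|_p\le C2^{-bj}$.

We may also assume

$$\rho(2-p)<bp,\qquad\text{equivalently}\qquad2\rho\delta<bd.\tag{A.20}$$

Indeed, $s\ge s^*$ is equivalent to $\delta\le\delta^*:=s'd^2/(4a\rho+2ad+2\rho d)$, and $2\rho\delta^*<bd$. If $\delta>\delta^*$, increase $p$ with $s'$ held fixed until $\delta$ is close enough to $\delta^*$ for (A.20), while still exceeding it. This enlarges the ball and leaves $\alpha=\alpha_1<\alpha_0$ unchanged.

Since $\min(\theta_g^2,\tau^2)\le\tau^{2-p}|\theta_g|^p$, (A.20) gives

$$B_{>j-L}(\lambda)\le C\tau_j^{2-p}2^{-bpj}.\tag{A.21}$$

Define real numbers $j_0$, $j_1$ and $J_1$ by

$$2^{(2s+2a+d)j_0}=n,\qquad2^{(2b+\kappa)j_1}=n,\qquad J_1=\frac{\kappa j_1}d=\frac{\log_2n}{2b+d+bd/\rho}.$$

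Since $2s+2a+d=2b+2\delta+d$, (A.20) and $\kappa<d$ give $J_1<j_0<j_1$.

View $\tau_j^{2-p}2^{-bpj}$ and $2^{dJ}/n$ as functions of $(j,J)$. Their logarithms are affine. At $(j_0,j_0)$ both equal $4^{-aj_0}n^{-\alpha_0}$. At $(j_1,J_1)$ we have $\tau_{j_1}=2^{-bj_1}$, and both equal $4^{-aj_1}n^{-\alpha_1}$. Hence, at $(j,J)=(1-u)(j_0,j_0)+u(j_1,J_1)$,

$$4^{aj}\tau_j^{2-p}2^{-bpj}=4^{aj}2^{dJ}/n=n^{-(1-u)\alpha_0-u\alpha_1}.\tag{A.22}$$

Let $\lambda_0$ be the smallest grid point with $J(\lambda_0)\le j_0$. Bound the terms of $B(\lambda_0)$ by $1/n$ at levels up to $j_0$, and use (A.21) at higher levels. This gives

$$B(\lambda_0)\le CV(\lambda_0),\qquad V(\lambda_0)\asymp2^{dj_0}/n=n^{-(2s+2a)/(2s+2a+d)}.\tag{A.23}$$

The last exponent exceeds $1/2$ in absolute value because $2a>d$, so all of Lemma 4 applies. By (A.15), $J(\hat\lambda)\le j_0+C$, and the last term of (A.12) at $\hat\lambda$ is at most $Cn^{-\alpha_0}$.

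We split the sum in (A.12) into three ranges.

1. For $j\le j_0$, (A.15) gives $B_j(\hat\lambda)\le C2^{dj_0}/n$. These levels contribute at most $Cn^{-\alpha_0}$.
2. For $j\ge j_1$, (A.1) gives $B_j(\hat\lambda)\le C2^{-2bj}$. These levels contribute at most $Cn^{-\alpha_1}$.
3. For $j=(1-u)j_0+uj_1$ with $0<u<1$, apply (A.17) at the smallest grid point with $J(\lambda)\le(1-u)j_0+uJ_1$. This point is at least $\lambda_0$. The logarithmic term in $V$ is negligible, because $2^{dJ_1}$ is a positive power of $n$. By (A.21) and (A.22), $4^{aj}B_j(\hat\lambda)\le Cn^{-(1-u)\alpha_0-u\alpha_1}$.

The bounds in the third range form a geometric sequence in $j$ whose ratio does not depend on $n$. Their sum is $O(n^{-\alpha})$ if $\alpha_0\ne\alpha_1$, and $O(n^{-\alpha}\log n)$ otherwise. This proves the upper bound.

*Lower bounds for all estimators.* We return to the original ball. These arguments are standard (Tsybakov, 2009, Chapter 2). The Kullback–Leibler divergence between two slopes is at most $Cn\|\theta-\theta'\|^2$.

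Let $\theta_h\in\{0,\varepsilon n^{-1/2}\}$ at level $\lfloor j_0\rfloor$, and $\theta_h=0$ elsewhere. For small $\varepsilon$, these slopes belong to $\mathcal B$. The Varshamov–Gilbert bound provides $\exp(c2^{dj_0})$ of them with pairwise Hamming distances at least $c2^{dj_0}$. Their pairwise divergences are at most $C\varepsilon^22^{dj_0}$. For small $\varepsilon$, Fano's inequality gives the lower bounds $cn^{-\alpha_0}$ for estimation and $c2^{dj_0}/n$ for prediction, each with probability at least $1/4$.

If $p<2$, also compare $\theta=0$ with a single coefficient $\varepsilon n^{-1/2}$ at a level where $2^{bj}\asymp\sqrt n$. The divergence is $O(\varepsilon^2)$, and the two-point bound gives the rate $n^{-s'/b}$. If $p\ge2$, this rate is smaller than $n^{-\alpha_0}$ and is not needed.

*Lower bound for cross-validation.* It remains to obtain $cn^{-\alpha_1}$ for $\hat\eta$ when $\alpha_1<\alpha_0$, which implies $p<2$. Take a single nonzero coefficient $\theta_h=\varepsilon2^{-bj_1}$ at level $\lfloor j_1\rfloor$. For small $\varepsilon$, this slope belongs to $\mathcal B$.

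At the largest grid point,

$$B+V\le2\theta_h^2=2\varepsilon^22^{dJ_1}/n=2\varepsilon^2n^{-2b/(2b+\kappa)}.$$

Since $2b>\kappa$, Lemma 4 applies. It gives $B(\hat\lambda)+V(\hat\lambda)\le C\varepsilon^22^{dJ_1}/n$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, it follows that $J(\hat\lambda)\le J_1$. In the full-sample fit, therefore, $t_h\ge c2^{-bj_1}$, and $\bar\xi_h=o(t_h)$ by (E1).

If $\hat\theta_h\ne0$, then (A.6) gives $|F_h|\ge t_h/2$. But Lemma 1 gives $\|F\|\le C\varepsilon2^{-bj_1}$, a contradiction for small $\varepsilon$. Hence $\hat\beta_h=0$, and

$$\|\hat\eta-\eta\|_{L^2}^2\ge\beta_h^2\ge c\varepsilon^22^{-2s'j_1}=c\varepsilon^2n^{-\alpha_1}.\qquad\square$$

### Proof of Theorem 2

For the upper bounds we may again assume $p\le2$. The condition $s>s^\circ$ is equivalent to $2a+\rho(2-p)<bp$. It implies (A.20), and hence (A.23). Lemmas 1, 2 and 4 give the two prediction bounds. The matching lower bound was proved above.

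At $\lambda_0$, the sequence $4^{aj}\tau_j^{2-p}2^{-bpj}$ decreases geometrically in $j$ and has order $n^{-\alpha_0}$ at $j_0$. The levels above $j_0$ therefore contribute $O(n^{-\alpha_0})$ to (A.12). By (A.23), so do the remaining terms. □

### Proof of Theorem 3

The bounds (E1), (E2) and (A.3) did not use $\rho>0$. Now $t_g=\lambda(1+O(\mu))$ uniformly in $g$.

Choose $\phi$ with $1/K<\phi<d/\{\omega(2s+2a+d)\}$, so that $\omega\phi<1/2$. Take a level containing $N_0\asymp N^\phi$ indices. Put $\theta_g=n^{-1/2}\log n$ on that level and $\theta_g=0$ elsewhere. The upper bound on $\phi$ ensures that this slope belongs to $\mathcal B$ for large $n$.

Choose constants

$$0<u_0<u_1<u_2<1-\phi<u_3<u_4<1-1/K,\qquad\omega(1-u_0)<1/2,$$

and define

$$\lambda(u)=\sigma\sqrt{\frac{2u\log N}{n(1-1/K)}}.$$

Given the errors, the $\zeta_g$ are independent centered Gaussian variables with variance $(1+o_p(1))\sigma^2/m$. Gaussian and binomial tail bounds show that the following hold with probability tending to one.

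- For each fixed $u\in(0,1)$, each fold fit has $N^{1-u+o(1)}$ indices with $|\zeta_g|>\lambda(u)$. The full sample has at most this many.
- The restriction of $\zeta$ to the support of $\theta$ has norm $O(\sqrt{N_0/n})$.
- In the full sample, the largest $|\zeta_g|$ at level $J_N$ is $(1+o(1))\lambda(1-1/K)$.

Let $\lambda\ge\lambda(u_1)$, and let $\mathrm{soft}_t$ denote coordinatewise soft thresholding at $t_g$. For $\|e\|_\infty\le n^{-1/2}$, put

$$\Delta(e)=\mathrm{soft}_t(\theta+\zeta-e)-\theta.$$

This vector has at most $N^{1-u_0+o(1)}$ nonzero entries, each of size at most $n^{-1/2}\log n$. Thus $\|\Delta(e)\|_1\le n^{-c}$. By (E1), the continuous map $e\mapsto(\hat\Sigma-I)\Delta(e)$ takes the cube $\{\|e\|_\infty\le n^{-1/2}\}$ into itself. It has a fixed point by Brouwer's theorem, and at that point (A.2) holds. By uniqueness, every fit with $\lambda\ge\lambda(u_1)$ has the form

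$$\hat\theta=\mathrm{soft}_t(\theta+\zeta-e),\qquad\|e\|_\infty\le n^{-1/2}.\tag{A.24}$$

Soft thresholding is 1-Lipschitz. At a grid point $\lambda=(1+o(1))\lambda(u_3)$, (A.24) therefore gives

$$R_k(\lambda)\le(1+o(1))N_0\lambda(u_3)^2+N^{1-u_3+o(1)}/n=(1+o(1))N_0\lambda(u_3)^2.$$

For all $\lambda\ge\lambda(u_4)$, the error on the support of $\theta$ alone gives $R_k(\lambda)\ge(1-o(1))N_0\lambda(u_4)^2$.

For $\lambda<\lambda(u_1)$, let $A=\{g:|\zeta_g|>\lambda(u_2)\}$, so that $|A|\le n$. By (A.2), $|(\hat\Sigma\Delta)_g|\ge c\mu$ on $A$. Then (E2) gives $R_k(\lambda)\ge N^{1-u_2+o(1)}/n$, which is of larger order than $N_0\mu^2$.

Since $N_0\to\infty$, (A.3) with a small $\varepsilon$ forces $\lambda(u_1)\le\hat\lambda\le\lambda(u_4)$. Apply (A.24) to the full sample, at the index $g$ of level $J_N$ with the largest $|\zeta_g|$. Here $\theta_g=0$, and $u_4<1-1/K$ implies $|\hat\theta_g|\ge c\mu$. Finally $\sigma_g^{-2}\asymp N^{2a/d}$, so

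$$\|\hat\eta-\eta_n\|_{L^2}^2\ge\hat\theta_g^2/\sigma_g^2\ge cN^{2a/d}\,\frac{\log n}n.$$

This tends to infinity because $N\ge n$ and $2a>d$. □
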